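# Limits of Explicit Regularization in Tracking Gradient Descent for Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For logistic regression on separable data, gradient descent (GD) and the $\ell_2$-regularization path go to infinity in the same direction. We determine how close they come, and we show that no other penalty can guarantee a better match. First, we compute their distance up to an additive $o(1)$ for every separable dataset and every constant stepsize. Wu, Bartlett, Telgarsky, and Yu (2025) conjectured that this distance tends to zero or to infinity. We disprove the conjecture: a finite positive limit occurs with two examples, and it occurs with high probability in an overparameterized Gaussian model. Second, we show that this distance is a lower bound for every penalty, convex or not, on a suitable rotated or reflected copy of the dataset. The lower bound has the sharp leading constant. Finally, for $n$ examples with margin $\gamma$, the minimax error of approximating the $t$-th iterate by a penalized minimizer has order $\gamma^{-1}\sqrt{\ln T\cdot\ln\min\{n,T\}}$, where $T=\gamma^2\eta t$ and $\eta\le1$ is the stepsize. The $\ell_2$ penalty attains this rate.

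## 1 Introduction

Early stopping is often explained by saying that *gradient descent* (GD) behaves like a penalized empirical risk minimizer. For least squares, this view is supported by precise comparisons with ridge regression (Ali et al., 2019; Wu et al., 2026). For logistic regression on linearly separable data, the classical comparison concerns directions: GD and the $\ell_2$-regularization path both align with the maximum margin predictor (Rosset et al., 2004; Soudry et al., 2018; Ji et al., 2020). The direction determines the predicted labels. The predicted probabilities depend on the whole parameter vector, so one would also like to control the Euclidean distance between the paths.

Wu et al. (2025) gave three results on this distance. It is at most $\|w_t\|/\sqrt2$ for every smooth convex risk, where $w_t$ is the GD iterate (their Theorem 5.1). It tends to zero when the examples with positive dual variables span the data (their Theorem 5.2). On one two-point dataset, it is at least of order $\ln\ln\|w_t\|$ (their Theorem 5.3). They conjectured that zero and infinity are the only possible limits.

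One could try to improve these results with a finer analysis, a better regularization strength, or a different penalty. We determine how much each of these can achieve.

**Contributions.**

1. **Exact asymptotics.** We give a formula for the distance from $w_t$ to the $\ell_2$-regularization path. The distance diverges exactly when the margin maximization problem has no strictly complementary dual solution. It then grows as an explicit multiple of $\ln\ln\|w_t\|$. Otherwise it converges, and for linearly independent features its limit is positive as soon as one example is not a support vector. This refutes the zero-or-infinity conjecture.

2. **Optimality of $\ell_2$ among all penalties.** For every penalty and every separable dataset, there is an orthogonal transformation of the features under which the penalized minimizers lie on the $\ell_2$-regularization path. Moreover, a single transformation keeps a whole sequence of penalties at almost the full $\ell_2$ gap from GD infinitely often. For homogeneous penalties, including all norms, this holds even if the strength is tuned on the transformed data.

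3. **A nonasymptotic minimax rate.** We prove matching upper and lower bounds in terms of the sample size, the margin, and the time. The lower bound applies to every penalty. The upper bound improves the dependence on time in the general bound of Wu et al. (2025) from $\ln T$ to $\sqrt{\ln T}$ for fixed $n$.

**Notation.** We use $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm O(d)$ for the orthogonal group, and $[n]$ for $\{1,\dots,n\}$. The $m$-fold iterated logarithm is $\ln_m$, so $\ln_1=\ln$ and $\ln_2=\ln\ln$. We set $\sigma(s):=1/(1+e^{-s})$. The letters $c$ and $C$ denote positive constants that may change between lines. In statements about $t\to\infty$, the dataset and the stepsize are fixed, and hidden constants may depend on them.

## 2 Preliminaries

Consider examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and write $z_i:=y_ix_i$. We assume throughout that the dataset is *separable*, meaning that some $w$ has $z_i^\top w>0$ for all $i$. The empirical risk is
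$$L(w):=\frac1n\sum_{i=1}^n\ln\big(1+e^{-z_i^\top w}\big).$$

**The two paths.** For a stepsize $\eta>0$ and a strength $\lambda>0$, define
$$w_0:=0,\qquad w_{t+1}:=w_t-\eta\nabla L(w_t),\qquad u_\lambda:=\arg\min_u\ L(u)+\frac\lambda2\|u\|^2 .$$
The $\ell_2$-regularization path is $\mathcal U:=\{u_\lambda:\lambda>0\}\cup\{0\}$. We study the *gap*
$$\Delta_t:=\operatorname{dist}(w_t,\mathcal U).$$

The map $\lambda\mapsto u_\lambda$ is continuous and tends to $0$ as $\lambda\to\infty$. As $\lambda\to0$, we have $L(u_\lambda)\to0$ and hence $\|u_\lambda\|\to\infty$. So $\mathcal U$ contains a point of each norm $r\ge0$. By strict convexity of the regularized risk, this point is the unique minimizer of $L$ on the sphere of radius $r$. We denote the minimum by $L_*(r)$, which is continuous in $r$.

**Levels of support vectors.** We use the recursive decomposition of Soudry et al. (2018). Start with $\mathcal I_1:=[n]$ and $z_{1,i}:=z_i$. While $\mathcal I_m$ is nonempty, let
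$$\hat w_m:=\arg\min\{\|w\|:z_{m,i}^\top w\ge1\text{ for }i\in\mathcal I_m\},\qquad \mathcal S_m:=\{i\in\mathcal I_m:z_{m,i}^\top\hat w_m=1\}.$$
A *dual solution* is a vector $\alpha\ge0$ with $\hat w_m=\sum_{i\in\mathcal S_m}\alpha_iz_{m,i}$. Let $\mathcal A_m$ be the set of indices that have $\alpha_i>0$ in at least one dual solution, and put
$$V_m:=\operatorname{span}\{z_{m,i}:i\in\mathcal A_m\},\qquad \mathcal I_{m+1}:=\mathcal S_m\setminus\mathcal A_m .$$
For $i\in\mathcal I_{m+1}$, let $z_{m+1,i}$ be the projection of $z_{m,i}$ onto $V_m^\perp$. These vectors are again separable (Lemma A.1), so the recursion is well defined.

The number $M$ of nonempty levels is the *depth*. Thus $M=1$ exactly when some dual solution is positive on all of $\mathcal S_1$, which is strict complementarity. The spaces $V_m$ are mutually orthogonal, and $0\ne\hat w_m\in V_m$. Let $\Pi$ be the projection onto $(V_1\oplus\dots\oplus V_M)^\perp$. The *support vectors* are the examples in $\mathcal S_1$, the margin is $\gamma:=1/\|\hat w_1\|$, and the maximum margin direction is $\tilde w:=\gamma\hat w_1$.

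**General penalties.** A *penalty* is a lower semicontinuous function $P:\mathbb R^d\to\mathbb R\cup\{\infty\}$ that is finite somewhere and satisfies $P(u)\to\infty$ as $\|u\|\to\infty$. This allows nonconvex functions and hard constraints.

For $Q\in\mathrm O(d)$, the dataset $(Qx_i,y_i)_{i=1}^n$ has risk $L_Q(u):=L(Q^\top u)$, GD iterates $Qw_t$, and $\ell_2$-regularization path $Q\mathcal U$. Its penalized minimizers form the nonempty compact set
$$\operatorname{Sol}(P,Q):=\arg\min_u\ L_Q(u)+P(u).$$

## 3 Exact Asymptotics for $\ell_2$-Regularization

This section computes the gap and then examines its limit in the overparameterized regime.

### 3.1 A Formula for the Gap

Our first theorem requires only separability. Appendix A.2 contains the proof.

**Theorem 3.1 (The gap up to $o(1)$).** *For every separable dataset and every $\eta>0$, the limit $b:=\lim_t\Pi w_t$ exists. For large $t$, define*
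$$D_t:=b+\sum_{m=2}^M\hat w_m\ln_{m+1}t,\qquad \lambda(t):=\frac1{\eta t\ln(\eta t)} .$$
*Then*
$$w_t-u_{\lambda(t)}=D_t+o(1)\qquad\text{and}\qquad\Delta_t=\|D_t\|+o(1).$$
*In particular, if $M=1$, then $\Delta_t\to\|b\|<\infty$. If $M\ge2$, then $\Delta_t=(\|\hat w_2\|+o(1))\ln\ln\|w_t\|$.*

**Comparison with earlier bounds.** The support vectors condition of Wu et al. (2025) implies that $V_1$ contains all the data. Then $M=1$ and $b=0$, and we recover their Theorem 5.2 with an explicit schedule $\lambda(t)$. Their divergent example is $z_1=(\gamma,0)$, $z_2=(\gamma,\gamma_2)$, for which we get $\Delta_t=\gamma_2^{-1}\ln\ln\|w_t\|+o(1)$. By Theorem 3.1, no fixed dataset has a gap of larger order.

The theorem follows from expansions of the two paths that share a constant term. They are proved in Appendix A.1.

**Lemma 3.2 (Expansions of the two paths).** *There is a vector $\rho\in V_1\oplus\dots\oplus V_M$, depending only on the dataset, such that as $t,\tau\to\infty$,*
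$$w_t=\sum_{m=1}^M\hat w_m\ln_m(\eta t)+\rho+b+o(1),\qquad u_{1/\tau}=\sum_{m=1}^M\hat w_m\big(\ln_m\tau-\ln_{m+1}\tau\big)+\rho+o(1).$$

The first expansion, with a bounded remainder and a small stepsize, is due to Soudry et al. (2018, Theorem 13). We include a proof because we need to identify the constant term. Comparing the two expansions reveals two sources of error. The regularization path lags by one further logarithm at each level, and tuning $\lambda$ removes the lag only at the first level. In addition, GD carries the offset $b$, which is absent from the regularization path.

### 3.2 Finite Positive Gaps

An example that lies strictly beyond the margin contributes a positive, summable weight to the GD updates, and the iterate retains this contribution. In contrast, $u_\lambda$ is a multiple of the gradient at $u_\lambda$ alone, where that example has negligible weight. The next proposition quantifies the difference uniformly in the stepsize. Its proof is in Appendix A.3.

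**Proposition 3.3 (A lower bound on the limit).** *Suppose that $x_1,\dots,x_n$ are linearly independent and $M=1$. Let $k:=n-|\mathcal S_1|$, and let $s_{\max}$ and $s_{\min}$ be the first and $n$-th singular values of the feature matrix. Then for every $\eta>0$,*
$$\lim_{t\to\infty}\Delta_t\ge\frac{k\,s_{\min}}{4\sqrt n\,s_{\max}^2}.$$

So for linearly independent features, the gap vanishes if and only if every dual variable is positive.

**A counterexample to the conjecture.** Take $z_1=(1,0)$ and $z_2=(\theta,1)$. All three behaviors occur, for every stepsize.

| Parameter | $\hat w_1$ | $\mathcal S_1$ | $\mathcal A_1$ | $\lim_t\Delta_t$ |
|---|---|---|---|---|
| $\theta<1$ | $(1,1-\theta)$ | $\{1,2\}$ | $\{1,2\}$ | zero |
| $\theta=1$ | $(1,0)$ | $\{1,2\}$ | $\{1\}$ | infinite |
| $\theta>1$ | $(1,0)$ | $\{1\}$ | $\{1\}$ | finite and positive |

The last behavior is also typical in an isotropic instance of the well-specified model of Wu et al. (2025). The following theorem is proved in Appendix A.4.

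**Theorem 3.4 (Gaussian design).** *For every $K\ge2$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2n\le d\le Kn$, and $\|w^*\|\le1$. Draw the examples independently with $x\sim\mathcal N(0,I_d)$ and $\Pr(y\mid x)=\sigma(yx^\top w^*)$. Then with probability at least $1-e^{-cn}$,*
$$c\le\lim_{t\to\infty}\Delta_t<\infty\qquad\text{for every }\eta>0 .$$

In this model, $\|w_t-u_\lambda\|$ is the standard deviation of the difference between the two logits on a fresh example. However $\lambda$ is chosen, it remains at least of constant order, which is the scale of the true logit.

**A phase transition.** Suppose that $w^*=0$, and fix $\varepsilon\in(0,1)$. For isotropic Gaussian features, the probability that all examples are support vectors tends to $0$ when $d=(2-\varepsilon)n\ln n$ and to $1$ when $d=(2+\varepsilon)n\ln n$ (Ardeshir et al., 2021, Theorem 4). Since $M=1$ almost surely (Appendix A.4), the limiting gap changes from positive to zero at $d=2n\ln n$.

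## 4 Lower Bounds for Arbitrary Penalties

A positive gap might suggest that GD follows some penalty other than the squared norm. We now show that changing the penalty does not help.

### 4.1 A Worst-Case Identity

**Lemma 4.1 (Reduction to $\ell_2$).** *For every separable dataset and every penalty $P$, there is $Q\in\mathrm O(d)$ such that $\operatorname{Sol}(P,Q)\subseteq Q\mathcal U$. Consequently, for every $t$,*
$$\inf_P\ \sup_{Q\in\mathrm O(d)}\ \operatorname{dist}\big(Qw_t,\operatorname{Sol}(P,Q)\big)=\Delta_t .$$

*Proof.* The function $(Q,u)\mapsto L(Q^\top u)+P(u)$ is lower semicontinuous with compact sublevel sets. Let $Q$ be the first component of a minimizer. For every $u\in\operatorname{Sol}(P,Q)$, the pair $(Q,u)$ is also a minimizer. Varying $Q$ with $u$ fixed shows that $Q^\top u$ minimizes $L$ on its sphere, so $Q^\top u\in\mathcal U$. This proves the inclusion and the lower bound. The penalties $\frac\lambda2\|\cdot\|^2$ give the upper bound. ∎

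The penalty here may depend on $t$, on $\eta$, on the labels, and on the entire Gram matrix. Only the orientation of the features is withheld from it. Some restriction is necessary, since a penalty that knows $Q$ can force $u=Qw_t$.

### 4.2 A Lower Bound on a Single Dataset

In Lemma 4.1, the hard orientation changes with the penalty. This leaves open whether a sequence of penalties could eventually improve on $\ell_2$ for each fixed orientation. It also does not cover a strength tuned after the orientation is known. The next theorem addresses both points. Appendix B contains the proof.

**Theorem 4.2 (Optimality of $\ell_2$ on a fixed dataset).** *Consider a separable dataset and a stepsize for which $\lim_t\Delta_t\in(0,\infty]$. Let $\varepsilon\in(0,1)$.*

*(A) For every sequence of penalties $(P_t)$, there is a single $Q\in\mathrm O(d)$ such that*
$$\operatorname{dist}\big(Qw_t,\operatorname{Sol}(P_t,Q)\big)\ge(1-\varepsilon)\Delta_t\qquad\text{for infinitely many }t.$$

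*(B) Let $R:\mathbb R^d\to\mathbb R$ be continuous, positive away from the origin, and positively homogeneous of some positive degree. There is a single $Q\in\mathrm O(d)$ such that*
$$\inf_{\lambda>0}\operatorname{dist}\big(Qw_t,\operatorname{Sol}(\lambda R,Q)\big)\ge(1-\varepsilon)\Delta_t\qquad\text{for infinitely many }t.$$

The $\ell_2$ penalty achieves $\Delta_t$ for every $Q$, so the constant is sharp. In particular, no sequence of data-independent penalties tracks GD within $o(\ln\ln\|w_t\|)$ on every separable two-point dataset in the plane. No norm does so either, even with an oracle choice of strength.

**Proof idea.** Suppose that the penalties eventually beat $\ell_2$ in every orientation. The Baire category theorem makes this uniform near finitely many orientations, which share the maximum margin direction and point $D_t$ in many different directions. Take the point that the penalty favors most in a small spherical cap. Orient the data so that the $\ell_2$ path passes through this point and $D_t$ points toward the center of the cap. A penalized minimizer closer to GD must then lie in the cap, and the penalty must favor it strictly more. This is a contradiction.

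## 5 A Nonasymptotic Minimax Rate

For a fixed dataset, the gap is $O(\ln\ln\ln t)$. At a fixed time, the worst dataset has a much larger gap. Fix $d\ge2$, and let $\mathbb D(n,\gamma)$ be the class of datasets in $\mathbb R^d$ with at most $n$ examples, $\max_i\|x_i\|\le1$, and margin $\gamma$. The following theorem is proved in Appendix C.

**Theorem 5.1 (Minimax tracking error).** *There are universal constants $c,C,T_0>0$ for which the following holds. Let $n\ge2$, $0<\gamma\le1/2$, $0<\eta\le1$, and $T:=\gamma^2\eta t\ge T_0$. Put*
$$\Gamma:=\frac1\gamma\sqrt{\ln T\cdot\ln\min\{n,T\}} .$$

*(A) Every dataset in $\mathbb D(n,\gamma)$ satisfies $\|w_t-u_{1/(\eta t)}\|\le C\,\Gamma$.*

*(B) For every penalty $P$, possibly depending on $(n,\gamma,\eta,t)$, there is a dataset in $\mathbb D(n,\gamma)$ on which $\Delta_t\ge c\,\Gamma$ and every minimizer $u$ of $L+P$ satisfies $\|w_t-u\|\ge c\,\Gamma$.*

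**Comparison with the global bound.** On this class, the bound $\|w_t\|/\sqrt2$ of Wu et al. (2025) has worst-case order $\gamma^{-1}\ln T$. While $T$ is polynomial in $n$, part (B) shows that no penalty improves this order. For longer runs, part (A) improves it by a factor of order $\sqrt{\ln T/\ln n}$, and nothing more is possible. We have not optimized the constants.

**Future directions.** Theorem 4.2 does not cover an inhomogeneous penalty whose strength depends on the orientation. Theorem 3.4 gives no quantitative upper bound on the limit. Finally, our results compare parameters, and they do not rank the two methods by population risk.

## 6 Related Works

**Implicit bias on separable data.** Soudry et al. (2018) introduced the levels of support vectors and the iterated logarithm expansion of GD. They identified the constant term for generic data spanned by the support vectors. Ji and Telgarsky (2018) proved a directional rate of roughly $\sqrt{\ln n/\ln t}$. Theorem 5.1(A) has the corresponding scale, and it also matches the two paths along the maximum margin direction.

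The closest antecedent of our examples is due to Ji and Telgarsky (2021). For the exponential loss, they used one support vector and $n-1$ copies of another point to keep GD at distance $\Omega(\ln n)$ from the maximum margin line. The dataset in Theorem 5.1(B) borrows this shape and tunes its angle to the horizon. These works compare GD with the maximum margin solution, and they do not determine its distance to a regularization path.

**Optimization and regularization paths.** Rosset et al. (2004), Suggala et al. (2018), and Ji et al. (2020) studied the limiting directions of regularization paths. Paik et al. (2025) compared GD with penalized minimizers through objective values and risk bounds. To our knowledge, the sharpest earlier statements on the distance in our setting are the three theorems of Wu et al. (2025) recalled in the introduction.

**Limits of explicit regularizers.** Dauber et al. (2020) showed that distribution-independent regularizers cannot explain SGD in general stochastic convex optimization. Vardi and Shamir (2021) proved an impossibility result for ReLU models. Our lower bounds concern ordinary logistic regression and identify the best attainable error. Penalties that depend on the whole problem are a different matter (Qian and Qian, 2019). Lemma 4.1 is related in spirit to converse representer theorems, which also single out functions of the Euclidean norm (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012).

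**Support vector proliferation.** Hsu et al. (2021) and Ardeshir et al. (2021) studied when all examples are support vectors. The proof of Theorem 3.4 adapts their device of holding out examples, in order to show that a constant fraction are not.

## 7 Conclusion

We computed the distance between GD and the $\ell_2$-regularization path for separable logistic regression. It can vanish, converge to a positive number, or grow as a multiple of $\ln\ln\|w_t\|$, and there is no other possibility. In the worst case over orientations of the data, no penalty reduces it. We also determined the minimax error at a finite time. Thus $\ell_2$-regularization is a worst-case optimal explicit model of GD, and the error it leaves cannot be removed by another penalty.

## A Exact Asymptotics for $\ell_2$-Regularization

### A.1 Proof of Lemma 3.2

We argue by induction on the depth, allowing positive weights $\omega_i$ on the examples. The empty dataset has depth zero.

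**Lemma A.1.** *The vectors $(z_{2,i})_{i\in\mathcal I_2}$ are separable. For any positive weights, there is a unique $\rho_1\in V_1$ such that*
$$\sum_{i\in\mathcal A_1}\omega_ie^{-z_i^\top\rho_1}z_i=\hat w_1 .$$

*Proof.* Averaging dual solutions gives a dual solution $\alpha$ that is positive exactly on $\mathcal A_1$. If the first claim fails, Gordan's theorem gives a nonzero $\beta\ge0$ with $\sum_{\mathcal I_2}\beta_iz_{2,i}=0$. Then $\sum_{\mathcal I_2}\beta_iz_i=\sum_{\mathcal A_1}\kappa_iz_i$ for some real $\kappa_i$. For small $\epsilon>0$, the identity
$$\hat w_1=\sum_{\mathcal A_1}(\alpha_i-\epsilon\kappa_i)z_i+\epsilon\sum_{\mathcal I_2}\beta_iz_i$$
gives a dual solution with a positive entry outside $\mathcal A_1$, a contradiction.

The displayed equation in the lemma is the stationarity condition of $\rho_1\mapsto\sum_{\mathcal A_1}(\omega_ie^{-z_i^\top\rho_1}+\alpha_iz_i^\top\rho_1)$. This function is strictly convex and coercive on $V_1$. ∎

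Put $\omega_i':=\omega_ie^{-z_i^\top\rho_1}$, so that $\hat w_1=\sum_{\mathcal A_1}\omega_i'z_i$. The weighted dataset $(z_{2,i},\omega_i')_{i\in\mathcal I_2}$ has depth $M-1$. Repeating the construction on it defines $\rho_2,\dots,\rho_M$. Set $\rho:=\sum_m\rho_m$.

Let $\delta_i:=z_i^\top\hat w_1-1\ge0$, which vanishes exactly on $\mathcal A_1\cup\mathcal I_2$. We will use
$$\sum_{i\in\mathcal A_1}\big(1-e^{-z_i^\top v}\big)z_i^\top v\ge c\min\{\|v\|^2,\|v\|\}\qquad\text{for }v\in V_1. \tag{1}$$
This holds because $a(1-e^{-a})\ge\frac12\min\{a^2,|a|\}$ for all real $a$, and $(z_i)_{i\in\mathcal A_1}$ spans $V_1$. Each summand in (1) is nonnegative.

**Lemma A.2 (Perturbed flows).** *Let $E(w):=\sum_i\omega_ie^{-z_i^\top w}$. Suppose that $w:[\tau_0,\infty)\to\mathbb R^d$ is locally absolutely continuous and $w'+\nabla E(w)$ is integrable. Then $w(\tau)-\sum_m\hat w_m\ln_m\tau-\rho$ converges to a vector orthogonal to $V_1,\dots,V_M$.*

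*Proof.* At depth zero, $w'$ is integrable and the claim is immediate. For $M\ge1$ and large $s$, put $\xi(s):=w(e^s)-s\hat w_1-\rho_1$. Then
$$\xi'=\sum_{i\in\mathcal A_1}\omega_i'\big(e^{-z_i^\top\xi}-1\big)z_i+\sum_{i\notin\mathcal A_1}\omega_i'e^{-\delta_is}e^{-z_i^\top\xi}z_i+\zeta,$$
where $\zeta$ is integrable. Since $a(e^{-a}-1)\le0$ and $ae^{-a}\le1$, we have $(\frac12\|\xi\|^2)'\le C+\|\zeta\|\|\xi\|$. The running maximum $Y(s)$ of $\|\xi\|$ therefore satisfies $Y^2\le C(1+s+Y)$. So $\|\xi(s)\|=O(\sqrt s)$, and the terms with $\delta_i>0$ are integrable.

Absorbing these terms into $\zeta$ gives $\xi'=-\nabla\Psi(\xi)+\zeta$, where $\Psi:=F+H\ge0$ and
$$F(\xi):=\sum_{\mathcal A_1}\omega_i'\varphi(z_i^\top\xi),\qquad \varphi(a):=e^{-a}-1+a,\qquad H(\xi):=\sum_{\mathcal I_2}\omega_i'e^{-z_i^\top\xi}.$$
The inequality $|\varphi'|\le1+2\varphi$ implies $\|\nabla\Psi\|\le C(1+\Psi)$. Along the curve,
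$$\Psi(\xi)'=-\|\nabla\Psi(\xi)\|^2+\langle\nabla\Psi(\xi),\zeta\rangle .$$
By Grönwall's inequality, $\Psi(\xi)$ and $\nabla\Psi(\xi)$ are bounded. Integrating the same identity shows that $\nabla\Psi(\xi)$ is square integrable.

If $\mathcal I_2$ is nonempty, then $\hat w_2\perp V_1$ and $z_i^\top\hat w_2\ge1$ on $\mathcal I_2$, so $H\le-\langle\nabla\Psi,\hat w_2\rangle$. Otherwise $H=0$. In either case $H(\xi)$ is square integrable. Since $\|\nabla H\|\le CH$, so is $\nabla F(\xi)$.

Write $\xi=v+p$ with $v\in V_1$ and $p\perp V_1$. The function $F$ depends only on $v$ and is coercive on $V_1$, so $v$ is bounded. By (1), $\|v\|\le C\|\nabla F(\xi)\|$, so $v$ is square integrable. Its derivative is a bounded function plus an integrable one. Hence $v$ is uniformly continuous, and $v\to0$.

Finally,
$$p'=\sum_{\mathcal I_2}\omega_i'e^{-z_{2,i}^\top p}z_{2,i}+O\big(\|v\|H(\xi)+\|\zeta\|\big).$$
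The error is integrable by the Cauchy–Schwarz inequality. By induction, $p(s)-\sum_{m\ge2}(\hat w_m\ln_{m-1}s+\rho_m)$ converges to a vector orthogonal to $V_2,\dots,V_M$. This vector is also orthogonal to $V_1$. Substituting $s=\ln\tau$ proves the claim. ∎

**Lemma A.3 (Perturbed stationary points).** *Along a sequence $\tau\to\infty$, suppose that*
$$u=\tau\sum_i(\omega_i+o(1))e^{-z_i^\top u}z_i+o(1).$$
*Then $u=\sum_m\hat w_m(\ln_m\tau-\ln_{m+1}\tau)+\rho+o(1)$.*

*Proof.* At depth zero, the hypothesis says that $u\to0$. For $M\ge1$, put $s:=\ln\tau$ and $\xi:=u-(s-\ln s)\hat w_1-\rho_1$. The hypothesis becomes
$$u=s\sum_i\tilde\omega_i(s/\tau)^{\delta_i}e^{-z_i^\top\xi}z_i+o(1),\qquad\tilde\omega_i\to\omega_i'. \tag{2}$$
Divide by $s$ and use $\hat w_1=\sum_{\mathcal A_1}\tilde\omega_iz_i+o(1)$ to get
$$\frac\xi s+\sum_{i\in\mathcal A_1}\tilde\omega_i\big(1-e^{-z_i^\top\xi}\big)z_i=\sum_{i\notin\mathcal A_1}\tilde\omega_i(s/\tau)^{\delta_i}e^{-z_i^\top\xi}z_i+o(1). \tag{3}$$
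The inner product of (3) with $\xi$ gives $\|\xi\|^2/s\le C+o(1)\|\xi\|$. Hence $\|\xi\|=o(s)$. For $\delta_i>0$, it follows that $(s/\tau)^{\delta_i}e^{-z_i^\top\xi}=e^{-\delta_is+o(s)}$. These terms are therefore negligible in both (2) and (3).

If $\mathcal I_2$ is nonempty, the inner product of (3) with $\hat w_2$ gives $\sum_{\mathcal I_2}e^{-z_i^\top\xi}\to0$. In either case, the sum over $\mathcal A_1$ in (3) tends to zero. Write $\xi=v+p$ with $v\in V_1$ and $p\perp V_1$. Then (1) gives $v\to0$. Projecting (2) onto $V_1^\perp$ now yields
$$p=s\sum_{\mathcal I_2}(\omega_i'+o(1))e^{-z_{2,i}^\top p}z_{2,i}+o(1).$$
The induction hypothesis, with $s$ in place of $\tau$, completes the proof. ∎

*Proof of Lemma 3.2.* Take $\omega_i=1/n$. The optimality condition for $u=u_{1/\tau}$ is
$$u=\frac\tau n\sum_i\sigma(z_i^\top u)e^{-z_i^\top u}z_i .$$
Since $L(u_{1/\tau})\to0$, each $\sigma(z_i^\top u)$ tends to $1$. So Lemma A.3 applies along every sequence $\tau\to\infty$.

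For GD, we use the following consequence of Wu et al. (2024, Theorem 1): on separable data, $L(w_t)=O((\ln t)^2/t)$ for every constant $\eta>0$. Their normalization $\|x_i\|\le1$ can be arranged by rescaling the data and the stepsize. For large $t$ we have $E(w_t)\le2L(w_t)$, so $\sum_tE(w_t)^2<\infty$.

Interpolate the iterates linearly, with $w(\eta t)=w_t$. For $\tau\in(\eta t,\eta t+\eta)$, we have $w'(\tau)=-\nabla L(w_t)$ and $\|w(\tau)-w_t\|\le CE(w_t)$. Together with $|\sigma(-a)-e^{-a}|\le e^{-2a}$, this gives
$$\|w'(\tau)+\nabla E(w(\tau))\|\le CE(w_t)^2 .$$
So Lemma A.2 applies, and the limit it provides equals $\lim_t\Pi w_t$. ∎

### A.2 Proof of Theorem 3.1

Lemma 3.2 gives $\|w_t\|\sim\|\hat w_1\|\ln t$ and $\|u_{1/\tau}\|\sim\|\hat w_1\|\ln\tau$. Let $p_t=u_{1/\tau_t}$ be any sequence with $\|p_t\|/\|w_t\|\to1$. Then $\tau_t\to\infty$ and $\ln\tau_t\sim\ln t$. Thus $\ln_m\tau_t=\ln_mt+o(1)$ for every $m\ge2$. Subtracting the two expansions gives scalars $\kappa_t$ such that
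$$w_t-p_t=\kappa_t\tilde w+D_t+o(1). \tag{4}$$

For $\tau_t=\eta t\ln(\eta t)$, we have $\ln\tau_t-\ln_2\tau_t=\ln(\eta t)+o(1)$, so $\kappa_t\to0$. This proves the first claim and the bound $\Delta_t\le\|D_t\|+o(1)=o(\|w_t\|)$.

Next, apply (4) to points $p_t\in\mathcal U$ with $\|w_t-p_t\|\le\Delta_t+1/t$. Since $D_t\perp\tilde w$, we get $\Delta_t\ge\|D_t\|-o(1)$. The last claim follows from $\ln\ln\|w_t\|=\ln_3t+o(1)$. ∎

### A.3 Proof of Proposition 3.3

Assume $k\ge1$, and let $J:=[n]\setminus\mathcal S_1$. Let $Z$ have rows $z_i^\top$, so it has the same singular values as the feature matrix. We have $w_t=Z^\top a_t$, where
$$a_{t,i}=\frac\eta n\sum_{j<t}\sigma(-z_i^\top w_j)\in[0,\eta t/n].$$
Hence $\|Zw_j\|\le s_{\max}^2\eta j/\sqrt n$, which is at most $\sqrt k$ for $0\le j\le j_*:=\sqrt{nk}/(\eta s_{\max}^2)$. Since $\sigma$ is $\frac14$-Lipschitz, each such integer $j$ satisfies
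$$\sum_{i\in J}\sigma(-z_i^\top w_j)\ge\frac k2-\frac{\sqrt k}4\|Zw_j\|\ge\frac k4 .$$
There are at least $j_*$ such integers. So for $t>j_*$,
$$\|a_{t,J}\|\ge\frac1{\sqrt k}\sum_{i\in J}a_{t,i}\ge\frac{k}{4\sqrt n\,s_{\max}^2}.$$
Because $M=1$, the vector $w_t-\Pi w_t$ lies in the span of the support vectors. Thus $\Pi w_t=Z^\top a'$ for some $a'$ that agrees with $a_t$ on $J$. It follows that $\|\Pi w_t\|\ge s_{\min}\|a_{t,J}\|$. Let $t\to\infty$ and apply Theorem 3.1. ∎

### A.4 Proof of Theorem 3.4

Constants in this proof depend only on $K$. We use the following bound (Davidson and Szarek, 2001). For $q\le d'$, with probability at least $1-2e^{-a^2/2}$, all singular values of a $q\times d'$ standard Gaussian matrix lie within $\sqrt q+a$ of $\sqrt{d'}$.

**The depth is one.** If $j\in\mathcal I_2$, the optimality conditions show that $\hat w_1$ equals the margin solution $\hat w^{(-j)}$ computed without example $j$. Then $|x_j^\top\hat w^{(-j)}|=1$. This event has probability zero because $x_j$ is Gaussian and independent of $\hat w^{(-j)}$. So $M=1$ almost surely. This argument applies whenever $d\ge n$.

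The features are almost surely independent as vectors. Also, $c\sqrt n\le s_{\min}\le s_{\max}\le C\sqrt n$ with probability at least $1-2e^{-cn}$. By Proposition 3.3, it remains to show that $n-|\mathcal S_1|\ge cn$ with high probability.

**A fixed large support set is unlikely.** Fix $S\subseteq[n]$ with $|S|\ge n/2$. If $\mathcal S_1=S$, then $\alpha:=(Z_SZ_S^\top)^{-1}\mathbf 1$ is nonnegative. Fix $B\subset S$ of size $q=\lceil\kappa n\rceil\le n/4$, where $\kappa$ is a small constant chosen below. Let $S':=S\setminus B$.

Let $v$ be the minimum norm solution of $Z_{S'}v=\mathbf 1$. Let $\Pi'$ be the projection onto the kernel of $Z_{S'}$, whose dimension is $d'\ge n$. Then $Z_S^\top\alpha=v+\Pi'Z_B^\top\alpha_B$. Multiplying by $Z_B$ gives
$$d'\alpha_B=W^{-1}g,\qquad W:=Z_B\Pi'Z_B^\top/d',\qquad g:=\mathbf 1-Z_Bv .$$
With probability at least $1-2e^{-n/2}$,
$$\|v\|\ge\frac{\sqrt{|S'|}}{\|Z_{S'}\|}\ge\nu:=\frac1{2(\sqrt K+2)} .$$
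Condition on examples in $S'$ for which this holds. The entries of $g$ are then independent and identically distributed.

Let $p_0$ be the probability that a standard Gaussian exceeds $1+1/\nu$. Choose a constant $a_0$ such that a standard Gaussian exceeds $a_0$ in absolute value with probability at most $p_0/2$. Since $\|w^*\|\le1$,
$$\Pr(g_j\le-\|v\|)\ge\Pr\big(y_j=1,\ x_j^\top v/\|v\|\ge1+1/\nu\big)\ge\sigma(-a_0)p_0/2 .$$
By Chernoff's bound and Gaussian norm concentration, the following holds with probability at least $1-2e^{-cq}$. At least $cq$ entries of $g$ are at most $-\|v\|$, and $\|g\|\le(2+1/\nu)\sqrt q\,\|v\|$. The distance from $g$ to the nonnegative orthant is then at least $c_0\|g\|>0$, where $c_0$ does not depend on $\kappa$.

The signs $y_j$ do not affect the eigenvalues of $W$. So with probability at least $1-2e^{-q/2}$, these eigenvalues lie between $(1-2\sqrt{q/n})^2$ and $(1+2\sqrt{q/n})^2$. Choose $\kappa$ small enough that this implies $\|W^{-1}-I\|<c_0$. Then $\alpha_B$ has a negative entry. We conclude that $\Pr(\mathcal S_1=S)\le6e^{-c_1n}$ for a constant $c_1>0$.

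For a small constant $c_2\in(0,1/2)$, at most $e^{c_1n/2}$ sets $S$ have $|S|\ge(1-c_2)n$. A union bound finishes the proof. None of the events above depends on $\eta$. ∎

## B Lower Bounds for Arbitrary Penalties

### B.1 Proof of Theorem 4.2

Throughout, $t$ is sufficiently large. Write $\bar w:=w/\|w\|$ for nonzero $w$, and set
$$r:=\|w_t\|,\qquad h:=\Delta_t/r\to0,\qquad f:=\lim_tD_t/\|D_t\| .$$
The unit vector $f$ is parallel to $\hat w_2$ if $M\ge2$ and to $b$ if $M=1$. In both cases $f\perp\tilde w$. Define
$$\mathcal B_t:=\{w:\|w-w_t\|\le(1-\varepsilon)\Delta_t\},\qquad\mathcal U_t:=\{p\in\mathcal U:|\|p\|-r|\le\Delta_t\}.$$
The ball $\mathcal B_t$ is disjoint from $\mathcal U$. By Lemma 3.2, $\bar w_t\to\tilde w$, and $\bar p\to\tilde w$ uniformly over $p\in\mathcal U_t$.

**Step 1: Directions in the ball.** We claim that
$$\|\bar w-\bar p-hf\|\le(1-\varepsilon/2)h\qquad\text{for all }w\in\mathcal B_t\text{ and }p\in\mathcal U_t. \tag{5}$$
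Take any sequence $p=p_t\in\mathcal U_t$. Since $\Delta_t$ is bounded away from zero, (4) gives $w_t-p=\kappa_t\tilde w+\Delta_tf+o(\Delta_t)$. Moreover,
$$r-\|p\|=\Big\langle w_t-p,\frac{w_t+p}{r+\|p\|}\Big\rangle=\kappa_t+o(|\kappa_t|+\Delta_t).$$
So $\kappa_t=r-\|p\|+o(\Delta_t)$, and
$$r(\bar w_t-\bar p)=w_t-p-(r-\|p\|)\bar p=\Delta_tf+o(\Delta_t).$$
For $w\in\mathcal B_t$, we also have $\|\bar w-\bar w_t\|\le\|w-w_t\|/\sqrt{r\|w\|}\le(1-\varepsilon+o(1))h$. The sequence $p_t$ was arbitrary, so (5) follows.

**Step 2: Uniformity over orientations.** For part (A), let $\mathcal G_t$ be the set of $Q$ for which $Q\mathcal B_t$ meets $\operatorname{Sol}(P_t,Q)$. This set is closed because $\mathcal B_t$ is compact and $P_t$ is lower semicontinuous.

For part (B), let $\mathcal G_t$ be the set of $Q$ for which some $u\in Q\mathcal B_t$ minimizes $L_Q$ on $\{R\le R(u)\}$. Every $u\in\operatorname{Sol}(\lambda R,Q)$ has this minimizing property. To see that $\mathcal G_t$ is closed, take such pairs $(Q_j,u_j)\to(Q,u)$, and note that $u\ne0$. If $R(v)\le R(u)$ and $0<a<1$, then $R(av)<R(u_j)$ for large $j$. Hence $L_{Q_j}(u_j)\le L_{Q_j}(av)$. Letting $j\to\infty$ and then $a\to1$ gives $L_Q(u)\le L_Q(v)$.

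Suppose that the part in question fails. Then the increasing closed sets $\mathcal F_k:=\bigcap_{t\ge k}\mathcal G_t$ cover $\mathrm O(d)$. By the Baire category theorem, the union $\mathcal O$ of their interiors is open and dense.

Choose $G_1,\dots,G_N\in\mathrm O(d)$ that fix $\tilde w$ and for which the vectors $G_jf$ form an $(\varepsilon/4)$-net of the unit sphere of $\tilde w^\perp$. A finite intersection of dense open sets is nonempty, so some $Q_0$ has $Q_0G_j\in\mathcal O$ for all $j$. After composing the penalties with $Q_0$, we may assume $Q_0=I$. There is then a fixed $\delta\in(0,\varepsilon/12)$ such that, for all large $t$,
$$\min_j\|Q-G_j\|\le3\delta\quad\Longrightarrow\quad Q\in\mathcal G_t. \tag{6}$$

**Step 3: Keeping the ball inside a cap.** Let $v^\perp$ denote the component of $v$ orthogonal to $\tilde w$, and define
$$\mathcal C:=\{v:\|v\|=1,\ \langle v,\tilde w\rangle\ge0,\ \|v^\perp\|\le\delta\}.$$
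We claim that for every $v\in\mathcal C$ and $p\in\mathcal U_t$, there is $Q\in\mathcal G_t$ with
$$Q\bar p=v\qquad\text{and}\qquad Q\bar w\in\mathcal C\ \text{ for all }w\in\mathcal B_t. \tag{7}$$

Write $v^\perp=\|v^\perp\|\nu$ with a unit vector $\nu\perp\tilde w$. Pick $j$ such that $\|G_jf+\nu\|\le\varepsilon/4$. We have
$$\|G_j\bar p-v\|\le\|\bar p-\tilde w\|+\|\tilde w-v\|\le3\delta .$$
So the plane rotation $O$ that takes $G_j\bar p$ to $v$ satisfies $\|O-I\|\le3\delta$. Let $Q:=OG_j$. Then $Q\in\mathcal G_t$ by (6), and $\|Qf+\nu\|\le\varepsilon/2$.

By (5), each $w\in\mathcal B_t$ satisfies $Q\bar w=v-h\nu+h\zeta$ for some $\zeta$ with $\|\zeta\|\le1$. Therefore
$$\|(Q\bar w)^\perp\|\le\big|\|v^\perp\|-h\big|+h\le\max\{\delta,2h\}=\delta .$$
Also $\langle Q\bar w,\tilde w\rangle\ge\sqrt{1-\delta^2}-h>0$. This proves (7).

**Step 4: Part (A).** Let $u^\circ$ minimize the lower semicontinuous function $\Phi(u):=P_t(u)+L_*(\|u\|)$ over the compact set
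$$\mathcal K:=\{u:\bar u\in\mathcal C,\ |\|u\|-r|\le\Delta_t\}.$$
Let $p\in\mathcal U_t$ have norm $\|u^\circ\|$. Take $Q$ from (7) with $v=u^\circ/\|u^\circ\|$, so that $Qp=u^\circ$.

Since $Q\in\mathcal G_t$, some $w\in\mathcal B_t$ has $Qw\in\operatorname{Sol}(P_t,Q)$. In particular, $P_t(Qw)$ is finite. Since $w\notin\mathcal U$, we have $L_*(\|w\|)<L(w)$. Hence
$$\Phi(Qw)<L(w)+P_t(Qw)\le L(p)+P_t(u^\circ)=\Phi(u^\circ).$$
But $Qw\in\mathcal K$ by (7). This contradicts the choice of $u^\circ$.

**Step 5: Part (B).** Let $v$ minimize $R$ on $\mathcal C$, let $p\in\mathcal U_t$ have norm $r$, and take $Q$ from (7). Since $Q\in\mathcal G_t$, there is $w\in\mathcal B_t$ such that $Qw$ minimizes $L_Q$ on $\{R\le R(Qw)\}$. Put $r':=\|w\|$. Homogeneity and (7) give $R(r'v)\le R(Qw)$, so
$$L(w)\le L(r'\bar p). \tag{8}$$
We show that (8) is impossible.

Let $\pi$ be the probability vector with $\pi_i\propto\sigma(-z_i^\top p)$. Stationarity of $p$ gives $\sum_i\pi_iz_i=\mu\bar p$ for some $\mu>0$. By Lemma 3.2, $\bar p=\tilde w+O(\ln r/r)$. Thus $z_i^\top\bar p=\gamma+O(\ln r/r)$ for $i\in\mathcal S_1$, while $\pi_i\le e^{-cr}$ for $i\notin\mathcal S_1$. In particular, $\mu=\gamma+O(\ln r/r)$.

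At each of the points $p$, $w$, and $r'\bar p$, all inner products with the $z_i$ are at least $\gamma r/2$. Both $\ln(1+e^{-a})$ and $\sigma(-a)$ equal $e^{-a}(1+O(e^{-a}))$ as $a\to\infty$. So for $u\in\{w,r'\bar p\}$,
$$\frac{L(u)}{L(p)}=\big(1+O(e^{-\gamma r/2})\big)\sum_i\pi_ie^{-z_i^\top(u-p)}. \tag{9}$$

First take $u=r'\bar p$. The numbers $a_i:=(r'-r)(z_i^\top\bar p-\mu)$ have mean zero under $\pi$. They are $O(\Delta_t\ln r/r)$ on $\mathcal S_1$ and $O(\Delta_t)$ elsewhere. Since $c\le\Delta_t\le C\ln\ln r$,
$$\sum_i\pi_ie^{-a_i}=1+\sum_i\pi_i(e^{-a_i}-1+a_i)=1+o(\Delta_t^2/r).$$
By (9), $L(r'\bar p)/L(p)=e^{-\mu(r'-r)}(1+o(\Delta_t^2/r))$.

Next take $u=w$. By Jensen's inequality, the sum in (9) is at least
$$e^{-\mu\langle\bar p,\,w-p\rangle}=\exp\Big(-\mu(r'-r)+\frac{\mu r'}2\|\bar w-\bar p\|^2\Big).$$
Inequality (5) gives $\|\bar w-\bar p\|\ge\varepsilon h/2$. Hence $L(w)/L(p)\ge e^{-\mu(r'-r)}(1+c\varepsilon^2\Delta_t^2/r)$. For large $t$, this contradicts (8). ∎

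## C A Nonasymptotic Minimax Rate

### C.1 Proof of Theorem 5.1(A)

By duality, $\gamma\tilde w$ is a convex combination of the $z_i$. So $\min_iz_i^\top w\le\gamma\tilde w^\top w$ for every $w$. Since $z_i^\top\tilde w\ge\gamma$ for all $i$, it follows that
$$-\tilde w^\top\nabla L(w)\ge\frac\gamma{2n}e^{-\gamma\tilde w^\top w}\qquad\text{whenever }\tilde w^\top w\ge0. \tag{10}$$

**The GD iterate.** Put $a_s:=\gamma\tilde w^\top w_s\ge0$ and $\theta_s:=\ln(1+\gamma^2\eta s)$. By (10), $e^{a_{s+1}}\ge e^{a_s}+\gamma^2\eta/(2n)$. Hence
$$a_s\ge\theta_s-\ln(2n). \tag{11}$$
So for $s\le t$, we have $\theta_s-a_s\le\Lambda:=\min\{\ln(2n),\theta_t\}$.

The risk is convex, nonnegative, and $\frac14$-smooth, and $\eta\le1$. The standard one-step inequality (see Wu et al., 2025, proof of Lemma 3.3) therefore gives, for every $v$,
$$\|w_{s+1}-v\|^2\le\|w_s-v\|^2+2\eta L(v).$$
We apply it with the moving comparator $v_s:=\theta_s\tilde w/\gamma$. Observe that
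$$\gamma^2\eta L(v_{s+1})\le\gamma^2\eta e^{-\theta_{s+1}}\le\theta_{s+1}-\theta_s\le1 .$$
Also,
$$\gamma^2\big(\|w_s-v_{s+1}\|^2-\|w_s-v_s\|^2\big)=(\theta_{s+1}-\theta_s)(\theta_{s+1}+\theta_s-2a_s)\le(\theta_{s+1}-\theta_s)(2\Lambda+1).$$
Taking $v=v_{s+1}$ and summing over $s<t$ yields
$$\gamma^2\|w_t-v_t\|^2\le(2\Lambda+3)\theta_t .$$

**The regularized solution.** Let $u:=u_{1/(\eta t)}$, so that $u=-\eta t\nabla L(u)$ and $a:=\gamma\tilde w^\top u>0$. Put $\theta:=\ln T-\ln\ln T$ and $v:=\theta\tilde w/\gamma$. By (10), $ae^a\ge T/(2n)$. So either $a\ge\ln T$ or $a\ge\theta-\ln(2n)$. Since also $\theta-a\le\theta_t$, we have $\theta-a\le\Lambda$ in both cases.

By convexity, $\langle u,u-v\rangle\le\eta tL(v)\le\gamma^{-2}\ln T$. Therefore
$$\gamma^2\|u-v\|^2=\gamma^2\langle u,u-v\rangle+\theta(\theta-a)\le(1+\Lambda)\ln T .$$

Finally, $\gamma\|v_t-v\|\le1+\ln\ln T$ and $\Lambda\le2\ln\min\{n,T\}$. The triangle inequality gives the claim. ∎

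### C.2 Proof of Theorem 5.1(B)

The class $\mathbb D(n,\gamma)$ is invariant under $\mathrm O(d)$, and so is $\Delta_t$. By Lemma 4.1, it suffices to find one dataset in the class with $\Delta_t\ge c\,\Gamma$. We work in the first two coordinates.

Take $T_0$ large enough that $N:=\min\{n,\lfloor T^{1/160}\rfloor\}\ge2$, and let
$$\beta:=\sqrt{\frac{40\ln N}{\ln T}}\le\frac12 .$$
The dataset consists of one copy of $\gamma(1,0)$ and $N-1$ copies of $\gamma(1+\beta^2,\beta)$, all labeled $+1$. Its margin is $\gamma$, and its features have norm at most $1$.

Write $\gamma w=(a,q)$ and $\chi:=\beta^2a+\beta q$. Then
$$-\nabla L(w)=\gamma\big(g_1+(1+\beta^2)g_2,\ \beta g_2\big),\qquad g_1:=\frac{\sigma(-a)}N,\qquad g_2:=\frac{(N-1)\sigma(-a-\chi)}N .$$
Every negative gradient lies in the cone $0\le q\le\beta a$, so both paths lie in this cone. There, $\beta^2a\le\chi\le2\beta^2a$ and $e^{-\chi}\le\sigma(-a-\chi)/\sigma(-a)\le2e^{-\chi}$. Thus
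$$\frac N2e^{-2\beta^2a}\le\frac{g_2}{g_1}\le2Ne^{-\beta^2a}. \tag{12}$$

**GD acquires an offset.** Write $\gamma w_s=(a_s,q_s)$. Both coordinates increase with $s$. While
$$a_s\le a_*:=\frac{\ln N}{2\beta^2}=\frac{\ln T}{80},$$
inequality (12) gives $g_2\ge g_1/2$. Hence $q_{s+1}-q_s\ge\frac\beta4(a_{s+1}-a_s)$ during this period. Applying (11) with $N$ in place of $n$ gives $a_t\ge\ln T-\ln(2N)\ge\frac12\ln T>a_*$. Therefore
$$q_t\ge\frac{\beta a_*}4=\frac{\ln N}{8\beta}.$$

**The regularization path loses the offset.** Let $u\in\mathcal U$ and write $\gamma u=(a,q)$. If $a<\frac14\ln T$, then
$$a_t-a\ge\frac14\ln T\ge\frac{\ln N}{16\beta}.$$
Otherwise $\beta^2a\ge10\ln N\ge1$. The vector $u$ is a positive multiple of $-\nabla L(u)$, and $s\mapsto se^{-s}$ decreases on $[1,\infty)$. So (12) gives
$$q\le\beta a\,\frac{g_2}{g_1}\le\frac{2N}\beta\,\beta^2a\,e^{-\beta^2a}\le\frac{20\ln N}{\beta N^9}\le\frac{\ln N}{16\beta}.$$

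In both cases,
$$\gamma\|w_t-u\|\ge\frac{\ln N}{16\beta}=\frac{\sqrt{\ln N\cdot\ln T}}{16\sqrt{40}} .$$
Since $\ln N\ge\frac1{320}\ln\min\{n,T\}$, we obtain $\Delta_t\ge c\,\Gamma$. ∎
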